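\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\title{Positive definite functions cannot rule out five\\ mutually unbiased bases in dimension six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolountzakis, Matolcsi, and Weiner proposed to bound the number of mutually unbiased bases (MUBs) in $\CC^6$ using positive definite functions on the unitary group. Bandeira, Doppelbauer, and Kunisky conjectured that this method cannot improve on the bound 7, and proved this, with computer assistance, for polynomials of degree at most 6. We give a dual bound with no restriction on the degree: the bound produced by any positive definite function is at least 5. In particular, the method cannot prove Zauner's conjecture that there are at most 3 MUBs in $\CC^6$. We also show that polynomials of degree at most 11 cannot improve on 7, and that the candidates of degrees 12 and 24 suggested by Kolountzakis, Matolcsi, and Weiner are not positive definite. No computer calculations are used. Whether the optimal bound equals 7 remains open.
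\end{abstract}

\tableofcontents

\section{Introduction}

Mutually unbiased bases describe complementary quantum measurements, and counting them is a well-studied packing problem; see the survey \cite{MW}.

\begin{Def}
Orthonormal bases of $\CC^d$ are \emph{mutually unbiased} if $|\ip{x}{y}|^2=1/d$ whenever $x$ and $y$ come from two different bases. We write $N(d)$ for the largest number of such bases.
\end{Def}

The Welch bound $N(d)\le d+1$ is attained for prime powers $d$. In dimension six, tensor products give three MUBs, and Zauner conjectured that there are no more. Computer-assisted proofs of this conjecture were announced in 2026 \cite{OAI1,CT}. It is natural to ask whether a single auxiliary function could certify the same fact, as happens for sphere packing in dimensions 8 and 24. We show that, for the method of positive definite functions on $U(6)$, the answer is no.

\subsection{Hadamard matrices and positive definite functions}

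Let $H(d)\subset U(d)$ be the set of \emph{Hadamard matrices}, the unitary matrices all of whose entries have modulus $1/\sqrt d$. The columns of $U,U'\in U(d)$ form unbiased bases exactly when $U^*U'\in H(d)$. A continuous function $h$ on $U(d)$ is \emph{positive definite} if every matrix $(h(U_i^*U_j))_{i,j}$ is positive semidefinite. With $\nu$ the Haar probability measure, Kolountzakis, Matolcsi, and Weiner \cite{KMW} showed that
\[
N(d)\le B(d):=\inf\Big\{h(I): h\text{ real and positive definite},\ h\le0\text{ on }H(d),\ \int h\,d\nu=1\Big\}.
\]
Let $B_{\le k}(d)$ be the same infimum over polynomials of degree at most $k$ in the entries of $U$ and $\overline U$. The polynomial $h_0(U)=\sum_{i,j}|U_{ij}|^4-1$ has mean $(d-1)/(d+1)$, which gives $B(d)\le B_{\le4}(d)\le d+1$.

To do better for $d=6$, the authors of \cite{KMW} considered
\[
m_1(U)=\sum_{\sigma\in S_6}\sum_{j=1}^6U_{\sigma(1)j}U_{\sigma(2)j}U_{\sigma(3)j}\overline{U_{\sigma(4)j}U_{\sigma(5)j}U_{\sigma(6)j}},\qquad m_2(U)=m_1(U^*).
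\]
They asked whether $h_0+\varepsilon m$ is positive definite for some $\varepsilon>0$, where $m$ is one of
\begin{equation}\label{eq:cand}
(m_1+m_2)^2,\qquad m_1^2+m_2^2,\qquad (m_1m_2)^2.
\end{equation}
Each of these has positive mean. In the other direction, Bandeira, Doppelbauer, and Kunisky \cite{BDK} proved $B_{\le6}(6)=7$ and conjectured that $B(d)=d+1$ for all $d$.

\subsection{Main results}

A result in bounded degree gives no lower bound on $B(6)$, and to our knowledge the only such bound available was the trivial $B(6)\ge N(6)\ge3$. Our main result is the following.

\begin{Th}\label{th:main}
$B(6)\ge5$. Thus no positive definite function, of any degree, gives a bound excluding four or five MUBs in $\CC^6$.
\end{Th}

This falls short of the conjectured value 7, but it settles which conclusions about $N(6)$ are still open to the method. Since six MUBs in $\CC^6$ would extend to seven \cite{Weiner}, every value of $B(6)$ in $[5,7)$ would yield the same conclusion, $N(6)\le5$. Our other results restrict how even that could be reached.

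\begin{Th}\label{th:degree}
$B_{\le11}(6)=7$.
\end{Th}

\begin{Prop}\label{prop:cand}
If $m$ is any of the polynomials \eqref{eq:cand} and $\varepsilon>0$, then $h_0+\varepsilon m$ is not positive definite on $U(6)$.
\end{Prop}

\subsection{Related work}

\subsubsection{Relaxations of the MUB problem}
The closest earlier work is \cite{BDK}. We take from it the dual program, the reduction to vectors fixed by generalized permutations, and the use of complete sets of MUBs to bound eigenvalues from below. Its certificate is built from the Fourier matrix $F_6$. Ours are built instead from the two-parameter Fourier family (see \cite{Dita}) and from Tao's matrix \cite{Tao}.

Exact certificates for $N(6)\le5$ were found in \cite{OAI2,YLLD} using a different relaxation, which involves joint moments of several transition matrices. Sarkar \cite{Sarkar} gave dual bounds for degree-four sum-of-squares relaxations written in the coordinates of the vectors.

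\subsubsection{Bounds uniform over representations}
Theorem~\ref{th:main} requires an eigenvalue bound that holds in every representation of $U(6)$. One of our steps, Lemma~\ref{lem:kac}, compares projections onto the fixed spaces of nested subgroups. This idea comes from work on the spectral gap of Kac's walk \cite{CCL,Maslen}. The character sums in Section~\ref{sec:degree} and their Parseval identity appear in \cite{MRW}.

\subsection{Organization}
Section~\ref{sec:dual} recalls weak duality and defines our main certificate. Section~\ref{sec:local} contains the estimates for subgroups of $U(6)$, which are combined in Section~\ref{sec:main} to prove Theorem~\ref{th:main}. Sections~\ref{sec:degree} and~\ref{sec:cand} prove the other two results.

\subsection{Notation}
We write $F_d$ for the unitary Fourier matrix, $\omega=e^{2\pi i/3}$, and $L_k$ for the Legendre polynomials. The diagonal subgroup of $U(d)$ is $\TT^d$, and $W_d=\TT^d\rtimes S_d$ is the group of generalized permutation matrices.

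Representations are unitary. An irreducible representation (irrep) of $U(d)$ is labeled by its highest weight $w=(w_1\ge\dots\ge w_d)$, and $|w|=\sum|w_i|$. If it acts on $V$, then $\tV$ is the subspace fixed by $W_d$. This subspace is zero unless $\sum w_i=0$, in which case $|w|$ is even. The orthogonal projection onto the vectors fixed by a subgroup $G$ is $\Pi_G$. We write $\Pi_{12}$, $\Pi_{123}$, and so on when $G$ is the full unitary group of the listed coordinates.

\section{The Fourier family certificate}\label{sec:dual}

\subsection{Weak duality}
For a measure $\mu$ and a representation $\pi$, put $\widehat\mu(\pi)=\int\pi\,d\mu$.

\begin{Lemma}[\cite{BDK}]\label{lem:dual}
Let $\mu$ be a probability measure on $H(d)$ invariant under inversion, and let $c>0$. If $\widehat\mu(\pi)\succeq-cI$ for every irrep $\pi$, then $B(d)\ge1+1/c$. If this holds for every irrep with $|w|\le k$, then $B_{\le k}(d)\ge1+1/c$.
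\end{Lemma}

\begin{proof}
If $h$ is feasible, then $h-1$ is positive definite, so $h-1=\sum_j\ip{\pi_j(\cdot)x_j}{x_j}$ with $\pi_j$ irreducible and $\sum\|x_j\|^2=h(I)-1$. For a polynomial of degree at most $k$, only weights with $|w|\le k$ occur. Integrating against $\mu$ gives $-1\ge-c(h(I)-1)$.
\end{proof}

By \cite[Table 1]{BDK}, the only nontrivial irrep of $U(6)$ with $|w|\le4$ and $\tV\ne0$ has weight $(2,0,0,0,0,-2)$, and there $\tV$ is spanned by one unit vector $v$. Since $h_0$ has degree four and is invariant under $W_6$ on both sides, comparing means and values at $I$ gives
\begin{equation}\label{eq:tight}
\ip{\pi(U)v}{v}=\frac{7h_0(U)-5}{30}.
\end{equation}
This equals $-1/6$ on all of $H(6)$.

\subsection{Construction}
Arrange the coordinates of $\CC^6=\CC^2\otimes\CC^3$ in two \emph{rows} $\{1,2,3\}$, $\{4,5,6\}$ and three \emph{columns} $\{1,4\}$, $\{2,5\}$, $\{3,6\}$. Let
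\[
X=F_2\otimes I_3,\qquad Y=I_2\otimes F_3.
\]
For $D\in\TT^6$, each entry of $XDY$ is the product of an entry of $F_2$, a diagonal entry of $D$, and an entry of $F_3$. Hence $XDY\in H(6)$. Up to equivalence, these matrices form the Fourier family.

\begin{Def}
Let $\mu_F$ be the law of $(gXDYg')^{\pm1}$, where $g,g'\in W_6$, $D\in\TT^6$, and the sign are independent and uniformly distributed.
\end{Def}

In an irrep $\pi$, define operators on the $\TT^6$-fixed vectors by
\[
\alpha=\Pi_{\TT^6}\pi(X)\Pi_{\TT^6},\qquad\beta=\Pi_{\TT^6}\pi(Y)\Pi_{\TT^6}.
\]
Then $\alpha$ is Hermitian, and $\widehat{\mu_F}(\pi)$ is the Hermitian part of $\Pi_{W_6}\alpha\beta\Pi_{W_6}$. By Lemma~\ref{lem:dual} and \eqref{eq:tight}, Theorem~\ref{th:main} reduces to the following.

\begin{Prop}\label{prop:main}
In every irrep of $U(6)$ with $|w|\ge6$, every unit vector $v\in\tV$ satisfies $\re\ip{\alpha v}{\beta v}\ge-1/4$.
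\end{Prop}

Averaging over $D$ makes $\alpha$ a product of three commuting operators, one for each column, and $\beta$ a product of two, one for each row. We will see that each factor contracts, except on vectors fixed by the whole unitary group of its row or column. Much of the work goes into controlling those exceptional vectors.

\section{Estimates for subgroups}\label{sec:local}

\subsection{The Fourier matrices of orders two and three}

The irreps of $U(2)$ with a nonzero $\TT^2$-fixed vector have weights $(l,-l)$ and are the spaces of spherical harmonics of degree $l$ on $S^2$. The fixed vector is the zonal harmonic. The transposition multiplies it by $(-1)^l$, and its matrix coefficient at $F_2$ is $L_l(0)$. For $l\ge1$ these numbers lie in $[-\frac12,\frac38]$, an interval closed under multiplication. Therefore, on $\TT^6$-fixed vectors,
\begin{equation}\label{eq:alpha}
-\tfrac12I\preceq\alpha\preceq\tfrac38I+\tfrac58\Pi_{14}\Pi_{25}\Pi_{36}.
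\end{equation}

For $F_3$ we use a commutator identity in place of an explicit formula.

\begin{Lemma}\label{lem:three}
Let $\tau$ be a nontrivial irrep of $U(3)$ and $v\in\tV$ a unit vector. Then $b=\ip{v}{\tau(F_3)v}$ is real and $-\frac13\le b\le\frac49$.
\end{Lemma}

\begin{proof}
The number $b$ is real because $F_3^2$ is a permutation matrix. There are four MUBs $U_1,\dots,U_4$ in $\CC^3$, and $U_i^*U_j\in W_3F_3W_3$ for $i\ne j$. So $0\le\|\sum_i\tau(U_i)v\|^2=4+12b$, which is the lower bound.

Write $\dot A$ for the action of $A\in\mathfrak{gl}_3(\CC)$, and $E_{ij}$ for the action of the matrix units. The Casimir operator $\sum_{i,j}E_{ij}E_{ji}$ is the scalar
\[
6c:=w_1^2+w_2^2+w_3^2+2w_1-2w_3\ge6.
\]
Let $Z=\mathrm{diag}(1,\omega,\omega^2)$, let $C$ be the cyclic shift, and put $Q_A=\dot A\dot A^*$. The matrices $C^iZ^j/\sqrt3$ are normal and form an orthonormal basis, and $\dot I=0$. Hence
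\begin{equation}\label{eq:cas}
Q_Z+Q_C+Q_{CZ}+Q_{CZ^*}=9c.
\end{equation}
The operators $\dot Z,\dot Z^*$ annihilate $v$, and $\dot C,\dot C^*$ annihilate $v'=\tau(F_3)v$. It follows that
\[
\ip{Q_Cv}{Q_Zv'}=\ip{v}{[[\dot C\dot C^*,\dot Z],\dot Z^*]v'}.
\]
The double commutator expands into four terms. Two are multiples of $Q_C$ and annihilate $v'$. The other two are $-Q_{[C,Z]}=-3Q_{CZ}$ and $-Q_{[C,Z^*]}=-3Q_{CZ^*}$. By \eqref{eq:cas}, the inner product equals $-27cb$. Conjugation by $\tau(F_3)$ exchanges $Q_C$ and $Q_Z$, so Cauchy--Schwarz gives, for real $t$,
\begin{equation}\label{eq:cs}
b(1-27ct^2)=\ip{(1-tQ_C)v}{(1-tQ_Z)v'}\le\|(1-tQ_C)v\|^2.
\end{equation}

We now compute the right-hand side. On the zero weight space, the operators $K_{ij}=E_{ij}E_{ji}$ satisfy $K_{ij}=K_{ji}$ and $K_{12}+K_{13}+K_{23}=3c$. Put $m=\|K_{12}v\|^2$, and write $\langle M\rangle=\ip{Mv}{v}$. The $S_3$-invariance of $v$ gives $\langle K_{12}\rangle=c$ and $2\langle K_{12}K_{13}\rangle=3c^2-m$.

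The vector $Q_Cv$ is the sum of $3cv$ and six vectors of distinct nonzero weights, namely the cyclic shifts of $E_{12}E_{13}v$ and $E_{21}E_{31}v$. The commutation relations give
\begin{align*}
\|E_{12}E_{13}v\|^2&=\langle K_{12}K_{13}\rangle+\langle E_{21}E_{32}E_{13}\rangle,\\
\|E_{21}E_{31}v\|^2&=\langle K_{12}K_{13}\rangle-\langle E_{12}E_{23}E_{31}\rangle.
\end{align*}
Exchanging the indices 1 and 2 shows that
$\langle E_{21}E_{32}E_{13}\rangle=\langle E_{12}E_{31}E_{23}\rangle=\langle E_{12}E_{23}E_{31}\rangle-c$. Thus
\[
\|(1-tQ_C)v\|^2=1-6ct+t^2(18c^2-3c-3m).
\]
For $t=5/(27c)$ we have $1-27ct^2>0$, and \eqref{eq:cs} becomes
\[
\big(b-\tfrac49\big)(1-27ct^2)\le3t^2\big(\tfrac35c^2+3c-m\big).
\]

It suffices to show that $m\ge\frac35c^2+3c$. Since $v$ is fixed by the transposition $(12)$, it involves only the eigenvalues $l(l+1)$ of $K_{12}$ with $l$ even, that is, $0,6,20,\dots$. The polynomials $x(x-6)$ and $(x-6)(x-20)$ are nonnegative at these points, so
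\[
m\ge\max\{6c,\ 26c-120,\ c^2\}.
\]
These three bounds suffice when $c\le5$, $c=\frac{20}3$, and $c\ge\frac{15}2$, respectively. Up to duality, the only weights of sum zero with $5<c<\frac{15}2$ are $(4,-1,-3)$, with $c=\frac{20}3$, and $(4,-2,-2)$. The latter is $\mathrm{Sym}^6\otimes\det^{-2}$, with $v$ proportional to $(xyz)^2$. As $F_3$ maps $xyz$ to $3^{-3/2}(x^3+y^3+z^3-3xyz)$, in that case $|b|=\frac13$.
\end{proof}

\begin{Lemma}\label{lem:dim}
In every nontrivial irrep of $U(3)$, $\dim\tV\le\frac1{27}\dim V$.
\end{Lemma}

\begin{proof}
We may assume $\sum w_i=0$. With $p=w_1-w_2$ and $q=w_2-w_3$, the zero weight space has dimension $n=\min\{p,q\}+1$, and $\dim V=\frac12(p+1)(q+1)(p+q+2)\ge n^3$.

The cyclic shift fixes no nonzero weight, so its trace on the zero weight space equals its trace on $V$. By Weyl's character formula this is $0$ or $\pm1$ (a special case of a theorem of Kostant \cite{Kostant}). Hence $\dim\tV\le\lfloor(n+2)/3\rfloor$. This proves the claim when $n\ge3$, and when $n\le2$ and $\dim V\ge27$. The remaining weights are $(1,0,-1)$, $(2,-1,-1)$, and $(1,1,-2)$. For these, $S_3$ acts on the zero weight space by the standard or the sign representation, so $\tV=0$.
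\end{proof}

\subsection{Spherical functions of Grassmannians}

\begin{Prop}[Berezin--Karpelevich formula \cite{BK}; see also \cite{Camporesi}]\label{prop:BK}
Let $e=d-2m\ge0$. An irrep $\pi$ of $U(d)$ has a unit vector $u$ fixed by $U(m)\times U(d-m)$ exactly when its weight is $(\lambda_1,\dots,\lambda_m,0,\dots,0,-\lambda_m,\dots,-\lambda_1)$ for a partition $\lambda$. The vector $u$ is unique up to a scalar. If $y_1,\dots,y_m$ are the squared singular values of the upper left $m\times m$ block of $U$, then
\[
\ip{\pi(U)u}{u}=\varphi(y_1,\dots,y_m)=\mathrm{const}\cdot\frac{\det(R_{n_i}(y_j))_{i,j}}{\prod_{i<j}(y_i-y_j)},
\]
where $n_i=\lambda_i+m-i$, $R_k(y)={}_2F_1(-k,k+e+1;e+1;1-y)$, and $\varphi(1,\dots,1)=1$.
\end{Prop}

The Jacobi polynomials $R_k$ satisfy
\[
R_k(1)=1,\quad R_k'(1)=\frac{k(k+e+1)}{e+1},\quad R_k(0)=\frac{(-1)^k}{\binom{k+e}{e}},\quad R_k'(0)=-k(k+e+1)R_k(0).
\]
For $m=2$ this gives
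\begin{equation}\label{eq:m2}
\varphi(1,0)=\frac{(e+1)(R_{n_2}(0)-R_{n_1}(0))}{(n_1-n_2)(n_1+n_2+e+1)},\qquad
\varphi(0,0)=-(e+1)R_{n_1}(0)R_{n_2}(0).
\end{equation}
Also, since $u$ is fixed by $\TT^d$, every unit vector $v\in\tV$ satisfies
\begin{equation}\label{eq:overlap}
|\ip vu|^2\le\|\Pi_{W_d}u\|^2=\EE_{\sigma\in S_d}\ip{\pi(\sigma)u}{u}.
\end{equation}

\begin{Lemma}\label{lem:sph}
Consider an irrep of $U(6)$ with $|w|\ge6$.
\begin{enumerate}
\item[(a)] Every unit vector $v\in\tV$ satisfies $\|\Pi_{1234}\Pi_{56}v\|^2\le\frac16$.
\item[(b)] Every unit vector $u$ fixed by $U(3)\times U(3)$ satisfies $|\ip{\pi(X)u}{u}|\le\frac3{32}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We may assume that the irrep is as in Proposition~\ref{prop:BK} with $m=e=2$; then $n_1+n_2\ge4$. By \eqref{eq:overlap}, the squared norm is at most $(1+s)/15$, where $s=8\varphi(1,0)+6\varphi(0,0)$. If $(n_1,n_2)=(4,0)$, then $s=-\frac25$. In general, with $\rho_k=1/\binom{k+2}2$,
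\[
s\le\frac{24(\rho_{n_1}+\rho_{n_2})}{(n_1-n_2)(n_1+n_2+3)}+18\rho_{n_1}\rho_{n_2}.
\]
This is at most $\frac{52}{35}$ for $n_2=0$ and $n_1\ge5$, at most $\frac{47}{35}$ for $n_2=1$ and $n_1\ge3$, and at most $\frac{11}{10}$ for $n_2\ge2$. In every case $s\le\frac32$.

(b) Now $m=3$, $R_k(y)=L_k(2y-1)$, and $n_1+n_2+n_3\ge6$. The quantity to be bounded is $\varphi=\varphi(\frac12,\frac12,\frac12)$. It is the ratio of the values at $0$ and at $1$ of the Wronskian of $L_{n_1},L_{n_2},L_{n_3}$. With $c_k=k(k+1)$, we have $L_k'(1)=c_k/2$, $L_k''(1)=c_k(c_k-2)/8$, and $L_k''(0)=-c_kL_k(0)$. By parity, $\varphi=0$ unless one of the $n_i$ is odd and two are even. If $n$ is the odd one and $j,k$ are the even ones, then
\[
|\varphi|=16\,|L_n'(0)|\,g_jg_k,\qquad\text{where } g_j=\frac{|L_j(0)|}{|c_n-c_j|}.
\]
\begin{itemize}
\item If $n=1$, then $g_0=\frac12$, $g_2=\frac18$, $g_4=\frac1{48}$, and $g_j\le\frac1{128}$ for $j\ge6$. Since $j+k\ge5$, we get $|\varphi|\le\frac1{16}$.
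\item If $n=3$, then $|L_3'(0)|=\frac32$, $g_0=g_2=\frac1{12}$, and $g_j\le\frac3{64}$ for $j\ge4$. Since $j+k\ge3$, we get $|\varphi|\le\frac3{32}$.
\item If $n\ge5$, then $|L_n'(0)|=n|L_{n-1}(0)|\le\frac{3n}8$. Also $g_0=1/c_n$ and $|c_n-c_j|\ge2n$, so $g_j\le\frac1{4n}$ for every even $j$. Thus $|\varphi|\le\frac3{8n}<\frac3{32}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Vectors fixed by three copies of \texorpdfstring{$U(2)$}{U(2)}}

\begin{Lemma}\label{lem:kac}
In an irrep of $U(6)$ with $|w|\ge6$, every unit vector $v\in\tV$ satisfies $\|\Pi_{12}\Pi_{34}\Pi_{56}v\|^2\le\frac7{15}$.
\end{Lemma}

\begin{proof}
We pass from $U(3)$ to $U(4)$ to $U(6)$. First let $x$ be a $W_3$-fixed unit vector in a nontrivial irrep of $U(3)$. Either $\Pi_{12}x=0$, or the weight is $(k,0,-k)$ with $k\ge1$ and \eqref{eq:overlap} gives
\begin{equation}\label{eq:u3}
\|\Pi_{12}x\|^2\le\frac13\Big(1+\frac{2(-1)^k}{k+1}\Big)\le\frac59.
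\end{equation}

Next let $x$ be a $W_4$-fixed unit vector in a nontrivial irrep of $U(4)$. We claim that
\begin{equation}\label{eq:u4}
3\|\Pi_{12}\Pi_{34}x\|^2+2\|\Pi_{12}x\|^2\le\frac{25}9.
\end{equation}
If $\Pi_{123}x=0$, then decomposing under $U(3)$ and using \eqref{eq:u3} bounds both squared norms by $\frac59$. Otherwise the weight is $(k,0,0,-k)$ with $k\ge1$. Then \eqref{eq:m2} gives $\varphi(1,0)=\frac{1+(-1)^k}{(k+1)(k+2)}\le\frac16$, and by \eqref{eq:overlap},
\[
\|\Pi_{12}\Pi_{34}x\|^2\le\tfrac16\big(1+4\varphi(1,0)+\varphi(0,0)\big)\le\tfrac49.
\]
Since $(I-\Pi_{12})(I-\Pi_{34})\succeq0$, we also have $2\|\Pi_{12}x\|^2\le1+\|\Pi_{12}\Pi_{34}x\|^2$. This proves \eqref{eq:u4}.

Finally, let $q_j$ be the squared norm of $v$ after applying $j$ of the commuting projections $\Pi_{12},\Pi_{34},\Pi_{56}$. By symmetry it does not matter which ones are applied. The vector $\Pi_{56}v$ is fixed by $W_4$. Decompose it under $U(4)$, and apply \eqref{eq:u4} to the nontrivial components and Lemma~\ref{lem:sph}(a) to the trivial one. This gives
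\[
27q_3+18q_2\le25q_1+20\|\Pi_{1234}\Pi_{56}v\|^2\le25q_1+\tfrac{10}3.
\]
By inclusion--exclusion, $1-3q_1+3q_2-q_3\ge0$ and $q_1-2q_2+q_3\ge0$. Adding $\frac{32}3$ times the first of these expressions and $7$ times the second to the right-hand side leaves $\frac{92}3q_3\le14$. Hence $q_3\le\frac{21}{46}<\frac7{15}$.
\end{proof}

\section{Dual bound in all degrees: Proof of Theorem~\ref{th:main}}\label{sec:main}

We prove Proposition~\ref{prop:main}. Fix an irrep with $|w|\ge6$ and a unit vector $v\in\tV$, and put $a=\ip{\alpha v}{v}$.

\subsection{The column operator}

Let $z$ be the average of $\alpha v$ over the group $S_3\times S_3$ of permutations within the rows.

\begin{Lemma}\label{lem:z}
$\|z\|^2\le\frac{13}{36}+\frac29a$.
\end{Lemma}

\begin{proof}
The columns form a perfect matching of the six coordinates. If a permutation $\sigma$ preserves this matching, then $X^{-1}\sigma X\in W_6$, so $\sigma$ fixes $\alpha v$. The images of $\alpha v$ under $S_6$ are therefore vectors $x_M$ indexed by the 15 perfect matchings. Their mean is $Av$, where $A$ is the compression of $\alpha$ to $\tV$.

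For each of the 10 partitions $P$ of the coordinates into two triples, let $z_P$ be the mean of $x_M$ over the six matchings all of whose edges cross $P$. These vectors are the images of $z$ under $S_6$, so they have equal norms. Two different partitions share exactly two crossing matchings. The $10\times15$ incidence matrix $\mathcal N$ thus satisfies $\mathcal N\mathcal N^\top=4I+2J$, with $J$ the all-ones matrix. So $\mathcal N^\top\mathcal N$ equals 24 on constant vectors and is at most 4 on their orthogonal complement. Consequently
\[
10\|z\|^2=\sum_P\|z_P\|^2\le\frac{15}{36}\Big(24\|Av\|^2+4\big(\|\alpha v\|^2-\|Av\|^2\big)\Big),
\]
that is, $\|z\|^2\le\frac16\|\alpha v\|^2+\frac56\|Av\|^2$.

By \eqref{eq:alpha}, the spectrum of $\alpha$ lies in $[-\frac12,1]$, so $\|\alpha v\|^2\le\frac12+\frac12a$. By \eqref{eq:alpha} and Lemma~\ref{lem:kac}, the spectrum of $A$ lies between $-\frac12$ and $\frac38+\frac58\cdot\frac7{15}=\frac23$, so $\|Av\|^2\le\frac13+\frac16a$. Substituting these two bounds gives the claim.
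\end{proof}

\subsection{The row operator}

Decompose $V$ orthogonally into irreps $\tau\otimes\tau'$ of the row subgroup $U(3)\times U(3)$. Each component of $v$ lies in $\tV_\tau\otimes\tV_{\tau'}$. Write $v=v_0+v_1+v_2$, where $v_j$ collects the components in which exactly $j$ of $\tau,\tau'$ are trivial. Put $r_j=\|v_j\|^2$, so that $r_0+r_1+r_2=1$.

Since $F_3^{-1}S_3F_3\subset W_3$, the operator $\Pi_{\TT^3}\tau(F_3)$ preserves $\tV_\tau$. By Lemma~\ref{lem:three} it is Hermitian there, with spectrum in $[-\frac13,\frac49]$ when $\tau$ is nontrivial. On $\tV_\tau\otimes\tV_{\tau'}$, the operator $\beta$ is the tensor product of two of these. It therefore fixes $v_2$, has spectrum in $[-\frac13,\frac49]$ on the spaces contributing to $v_1$, and has spectrum in $[-\frac4{27},\frac{16}{81}]$ on those contributing to $v_0$. With $y=(\beta-\frac1{18})(v_0+v_1)$, we obtain
\begin{equation}\label{eq:y}
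\beta v=\tfrac1{18}v+\tfrac{17}{18}v_2+y,\qquad\|y\|^2\le\big(\tfrac7{18}\big)^2r_1+\big(\tfrac{11}{54}\big)^2r_0,
\end{equation}
and $y$ is fixed by $S_3\times S_3$.

The component $v_2$ is not contracted by $\beta$. We handle it by using that $X$ commutes with a copy of $U(3)$.

\begin{Lemma}\label{lem:v2}
$|\ip{\alpha v}{v_2}|\le\frac3{32}r_2+\sqrt{r_0r_2/27}$.
\end{Lemma}

\begin{proof}
Let $\Pi$ be the projection onto the vectors fixed by $I_2\otimes U(3)$. This group commutes with $X$ and fixes $v_2$, so
\[
\ip{\alpha v}{v_2}=\ip{v}{\pi(X)v_2}=\ip{\Pi v}{\pi(X)v_2}.
\]
The projection $\Pi$ preserves each summand $\tau\otimes\tau'$ and vanishes on it unless $\tau'\cong\tau^*$. Hence $\Pi v=v_2+\Pi v_0$.

When $\tau'\cong\tau^*$, identify the summand with $\mathrm{End}(V_\tau)$ under the Frobenius norm. The component of $v_0$ is then a matrix $M$ of rank at most $\dim\tV_\tau$, and Lemma~\ref{lem:dim} gives
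\[
\|\Pi M\|^2=\frac{|\mathrm{tr}\,M|^2}{\dim V_\tau}\le\frac{\dim\tV_\tau}{\dim V_\tau}\|M\|^2\le\frac{\|M\|^2}{27}.
\]
Thus $\|\Pi v_0\|^2\le r_0/27$. Finally, $|\ip{v_2}{\pi(X)v_2}|\le\frac3{32}r_2$ by Lemma~\ref{lem:sph}(b).
\end{proof}

\subsection{Combining the estimates}

Since $y$ is fixed by $S_3\times S_3$, Lemma~\ref{lem:z} gives
\[
\re\ip{\alpha v}{y}=\re\ip zy\ge-\tfrac14\|z\|^2-\|y\|^2\ge-\tfrac{13}{144}-\tfrac1{18}a-\|y\|^2.
\]
When we pair \eqref{eq:y} with $\alpha v$, the terms in $a$ cancel. By Lemma~\ref{lem:v2},
\[
-\re\ip{\alpha v}{\beta v}\le\frac{13}{144}+\left[\frac{49}{324}r_1+\frac{121}{2916}r_0+\frac{17}{192}r_2+\frac{17}{18\sqrt{27}}\sqrt{r_0r_2}\right].
\]
The coefficients of $r_0$, $r_1$, and $r_2$ are each less than $\frac{23}{144}$, and
\[
\Big(\frac{23}{144}-\frac{121}{2916}\Big)\Big(\frac{23}{144}-\frac{17}{192}\Big)=\frac{56539}{6718464}>\frac{55488}{6718464}=\Big(\frac{17}{36\sqrt{27}}\Big)^2.
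\]
By the AM--GM inequality, the bracket is at most $\frac{23}{144}(r_0+r_1+r_2)=\frac{23}{144}$. Therefore $\re\ip{\alpha v}{\beta v}\ge-\frac{36}{144}=-\frac14$. This proves Proposition~\ref{prop:main}, and with it Theorem~\ref{th:main}.\qed

\section{Dual bound in low degree: Proof of Theorem~\ref{th:degree}}\label{sec:degree}

Let $S\in H(6)$ be Tao's matrix \cite{Tao}. We use only that the entries of $\sqrt6\,S$ are cube roots of unity. Let $\mu_S$ be the law of $(gSg')^{\pm1}$, with $g,g'\in W_6$ and the sign independent and uniform. By Lemma~\ref{lem:dual} and the bound $B_{\le4}(6)\le7$, it suffices to show that $\widehat{\mu_S}(\pi)$ has no eigenvalue below $-\frac16$ when $\sum w_i=0$ and $|w|=2r$ with $1\le r\le5$.

\subsection{A polynomial model}

Consider multilinear forms in $r$ vectors and $r$ covectors, on which a unitary $U$ acts by $U$ and $\overline U$ respectively. For a coordinatewise product $f$ of $k$ vectors and $k$ covectors, call $[f]=\sum_if_i$ a \emph{bracket of size $k$}. The $W_6$-invariant forms are spanned by products of brackets.

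Our irrep $\pi$ occurs in the space of these forms. It does not occur in the span of the multiples of brackets of size one, since there $|w|\le2r-2$. We may therefore work modulo that span. For $r=1$ no invariant form remains. For $2\le r\le5$ there remain the single bracket of size $r$ and, if $r\ge4$, the products of two brackets of sizes $r-2$ and $2$.

We compute the operator $(Tf)(u,\xi)=\EE_{g\in W_6}f(Sgu,\overline{Sg}\xi)$ on invariant forms. The answer will be the same for $S^*$ as for $S$, so $T$ is the action of $\mu_S$. As $T$ commutes with permutations of the vectors and of the covectors, by polarization it is enough to apply it to $p_k=[u^k\xi^k]$ and to $[u^k\xi^k][u'^2\xi'^2]$.

Let $J_k^\gamma(u,\xi)$ be the coefficient of $\zeta^\gamma$ in $(\sum_i\zeta_iu_i)^k(\sum_i\zeta_i^{-1}\xi_i)^k$, and let
\[
s(\gamma)=\frac16\sum_j\prod_i(\sqrt6\,S_{ji})^{\gamma_i}.
\]
Then $p_k(Su,\overline S\xi)=6^{1-k}\sum_\gamma s(\gamma)J_k^\gamma$, and so $Tp_k=6^{1-k}J_k^0$.

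Let $e_1,\dots,e_6$ be the standard basis, and let $a,b,c$ be distinct indices. Orthogonality gives $s(e_a-e_b)=0$, and the cube root property gives $s(2e_a-2e_b)=s(e_b-e_a)=0$. Parseval's identity gives $\sum_i|s(\gamma-e_i)|^2=1$. Apply it to $\gamma=2e_a-e_b$ and then to $\gamma=e_a+e_c-e_b$. It shows that, for every other nonzero exponent occurring in $J_2$, the mean of $|s|^2$ over the permutations of that exponent is $\frac14$. Hence
\begin{equation}\label{eq:T}
4\cdot6^k\,T\big([u^k\xi^k][u'^2\xi'^2]\big)=\sum_\gamma J_k^{-\gamma}J_2^\gamma+3J_k^0J_2^0-\Sigma_1-\Sigma_2,
\end{equation}
where $\Sigma_j=\sum_{a\ne b}J_k^{j(e_b-e_a)}J_2^{j(e_a-e_b)}$, and the second factor of each product is evaluated at $(u',\xi')$.

\subsection{Computing the eigenvalues}

Put $y_i=u_i\xi_i$. Then $J_k^0$ is $k!^2$ times the coefficient of $t^k$ in
\[
\prod_i\sum_{n\ge0}\frac{(ty_i)^n}{n!^2}=\exp\Big(p_1t-\frac{p_2t^2}4+\frac{p_3t^3}9-\frac{11p_4t^4}{192}+\frac{19p_5t^5}{600}+\cdots\Big).
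\]
From this and direct expansion we find, modulo $p_1$,
\begin{gather*}
J_2^0=-p_2,\qquad J_3^0=4p_3,\qquad J_4^0=18p_2^2-33p_4,\qquad J_5^0=456p_5-400p_2p_3,\\
J_2^{e_a-e_b}=-2u_a\xi_b(y_a+y_b),\qquad J_2^{2e_a-2e_b}=u_a^2\xi_b^2,\\
J_3^{e_a-e_b}=u_a\xi_b(12y_a^2+9y_ay_b+12y_b^2-9p_2),\qquad J_3^{2e_a-2e_b}=-6u_a^2\xi_b^2(y_a+y_b).
\end{gather*}
Expand $\Sigma_1$ and $\Sigma_2$ using $\sum_{a\ne b}f_af'_b=[f][f']-[ff']$, discarding multiples of brackets of size one. The table records the sums of the resulting coefficients. The coefficients contributing to any one entry all have the same sign.
\[
\begin{array}{l|rr|rr}
&\multicolumn{2}{c|}{k=2}&\multicolumn{2}{c}{k=3}\\
&\Sigma_1&\Sigma_2&\Sigma_1&\Sigma_2\\\hline
\text{products of two brackets}&8&1&-120&-12\\
\text{single brackets}&-16&-1&132&12
\end{array}
\]

Let $\mathcal S$ be the subspace of invariant forms that are symmetric in the vectors and in the covectors. It is preserved by $T$. We have $Tp_2=-p_2/6$ and $Tp_3=p_3/9$. Setting $u'=u$ and $\xi'=\xi$ in \eqref{eq:T}, we also have
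\begin{align*}
Tp_4&=\frac{6p_2^2-11p_4}{72},&T(p_2^2)&=\frac{6p_2^2-8p_4}{72},\\
Tp_5&=\frac{456p_5-400p_2p_3}{1296},&T(p_2p_3)&=\frac{78p_5-70p_2p_3}{216}.
\end{align*}
For $r=2,3,4,5$, the eigenvalues on $\mathcal S$ are thus, respectively,
\[
-\frac16,\qquad\frac19,\qquad\frac{-5\pm\sqrt{97}}{144},\qquad\frac{3\pm\sqrt{129}}{216}.
\]
All are at least $-\frac16$.

It remains to treat the quotient by $\mathcal S$ when $r=k+2$ is 4 or 5. After polarization, the first sum in \eqref{eq:T} and all single brackets lie in $\mathcal S$, while each product of two brackets becomes an average of multilinear products of two brackets. In the quotient, $T$ therefore maps each multilinear product to a combination of such products. The absolute values of the coefficients sum to at most
\[
\frac{3+8+1}{144}=\frac1{12}\quad(r=4),\qquad\frac{12+120+12}{864}=\frac16\quad(r=5).
\]
These products span the quotient, so the spectral radius of $T$ on it is at most $\frac16$. This proves Theorem~\ref{th:degree}.\qed

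\section{The candidate polynomials: Proof of Proposition~\ref{prop:cand}}\label{sec:cand}

Let $\Omega$ be the Casimir operator, viewed as a second-order differential operator on $U(6)$. It multiplies the matrix coefficients of an irrep $\pi$ by a real number $c_\pi$, which is $0$ for the trivial irrep and $28$ for the weight $(2,0,0,0,0,-2)$. The isotypic components $h_\pi$ of a positive definite polynomial $h$ satisfy $h_\pi(I)\ge0$, so
\[
\big((1-\Omega/28)^2h\big)(I)=\sum_\pi(1-c_\pi/28)^2h_\pi(I)\ge\int h\,d\nu.
\]
By \eqref{eq:tight}, equality holds for $h=h_0$.

Every monomial of $m_1$ or $m_2$ contains five off-diagonal entries. Hence each $m$ in \eqref{eq:cand} vanishes at $I$ together with its derivatives of order at most four, and the left-hand side is the same for $h_0+\varepsilon m$ as for $h_0$. If $h_0+\varepsilon m$ were positive definite, we would get $\varepsilon\int m\,d\nu\le0$. This is impossible because $m$ has positive mean.\qed

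\end{document}
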